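# GIBBS SAMPLING CAN OUTRUN THE COUPON COLLECTOR

Claude

*Autonomous unpublished manuscript*

This paper asks how rapidly the Gibbs sampler with random coordinate selection can converge when nothing but positivity is assumed of the target. For $m$ independent fair bits, convergence takes $\frac12 m\log m$ steps, because the coordinates not yet selected betray the initial state. We show that no positive target does better in chi-square distance: the spectrum of every Gibbs sampler majorizes the spectrum for independent coordinates. Our main result is that the corresponding statement for total variation is false, even in order of magnitude. We construct positive distributions on $m$ bits whose Gibbs samplers converge from every initial state in $O(m\log m/\log\log m)$ steps, at which time $m^{1-o(1)}$ coordinates have never been selected. The known $m\log m$ lower bounds for bounded neighborhoods and for Ising ferromagnets therefore do not extend to all positive Markov random fields. The construction builds a coordinate selection rule into the target itself.

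*Key words and phrases.* Coordinate selection, coupon collector, Gibbs sampling, majorization, mixing time.

**Introduction.** Most comparisons of Gibbs samplers fix the target and vary the rule for selecting coordinates [e.g., Gaitonde and Mossel (2024)]. In an early study of this kind, Fishman (1996) also found limits on the speed of random selection that hold for *every* positive target on a finite product space. For example, with $m$ equally likely coordinates the second eigenvalue is at least $1-1/m$, its value under independence. Such bounds suggest that independent coordinates are the easiest case.

For independent fair bits, convergence in total variation takes $(\frac12+o(1))m\log m$ steps [Diaconis, Graham and Morrison (1990)]. Lower bounds of this order are known under several structural assumptions. Hayes and Sinclair (2007) prove one for neighborhoods of bounded size, Ding and Peres (2011) for Ising ferromagnets on arbitrary graphs, and Chen and Peres (2026) for uniform distributions on increasing sets of fixed density. Hayes and Sinclair also give samplers with large neighborhoods that converge in $O(m)$ steps. These rest on hard constraints, which exclude the awkward initial states. Under positivity every initial state counts, and one expects the unselected coordinates to force $m\log m$ steps. The present paper shows that they do not.

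Section 1 fixes notation. Section 2 extends Fishman's bound on the second eigenvalue to a majorization of the whole spectrum, so that independence is exactly optimal for mean chi-square distance. Section 3 states the main result, Theorem 3.

The remaining sections prove it. Section 4 gives a randomized way of updating two bits that, in time of order $T$, reduces a correlation to $T^{-cT}$. Section 5 turns this into a selection plan for many bits, driven by a small set of control bits. Section 6 constructs a target whose ordinary Gibbs sampler carries out the plan.

Several earlier ideas bear on the construction. Omitting updates cannot help a monotone system started from its top state [Peres and Winkler (2013)], but it can help in other systems [Holroyd (2011)]. Ding and Peres (2013) show that total variation mixing times, unlike eigenvalues, are sensitive to bounded changes of conductances. We also use Richardson extrapolation, the Gilbert–Varshamov construction of limited independence, and the Feistel device of letting each half of a block serve in turn as a key for the other [e.g., Luby and Rackoff (1988)].

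We rely on three standard facts.

**THEOREM 0.** (a) *If $\mathbf A$ is self-adjoint and $\mathbf\Pi$ is an orthogonal projection of rank $r$, then $\operatorname{tr}(\mathbf{\Pi A})$ is at most the sum of the $r$ largest eigenvalues of $\mathbf A$.*

(b) *If $(a_l)$ majorizes $(b_l)$ and $f$ is convex, then $\sum f(a_l)\ge\sum f(b_l)$.*

(c) *The total variation distance between $\mathrm{Binomial}(4k,\frac12)$ and $k+\mathrm{Poisson}(k)$ tends to zero as $k\to\infty$.*

See Marshall and Olkin (1979) for (a) and (b), and Levin and Peres [(2017), Chapter 20] for (c).

## 1. Basic notation

Let $\pi$ be a positive probability mass function on $\mathscr S=\mathscr S_1\times\cdots\times\mathscr S_m$, where $2\le v_i:=|\mathscr S_i|<\infty$ and $v:=|\mathscr S|$. Let $\mathbf P_i$ be the transition matrix that resamples coordinate $i$ from its conditional distribution. It is the orthogonal projection of $L^2(\pi)$ onto the functions that do not depend on $x_i$. For selection probabilities $\mathbf w$, put $\mathbf L(\mathbf w):=\sum_iw_i\mathbf P_i$, and write $\mathbf L$ when all $w_i=1/m$. Our measures of convergence are

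$$d(k):=\max_x\tfrac12\sum_y|\mathbf L^k(x,y)-\pi(y)|,\qquad \chi^2_x(k):=\sum_y\frac{\mathbf L^k(x,y)^2}{\pi(y)}-1 .$$

In continuous time, each coordinate *rings* at the points of its own Poisson process of rate one. A unit of time thus corresponds to $m$ steps on average.

From Section 3 on, all coordinates take values $\pm1$. To *refresh* a coordinate is to replace it by an independent fair sign. The *parity* of a set of coordinates is their product. Viewed as a function it is a *character*, whose *degree* is the size of the set. An operator is *diagonal* if every character is an eigenfunction.

A *propagator* is a transition matrix between two times. The norm $\|\cdot\|$ is the operator norm on $L^2$ of the uniform distribution, so doubly stochastic matrices have norm one.

A *signal with flip rate $r$* is a Markov process on $\{\pm1\}$ that changes sign at rate $r$. Its autocorrelation is $e^{-2rt}$. A product of independent signals is a signal, and the flip rates add.

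## 2. Eigenvalue bounds

Let $\beta_0\ge\cdots\ge\beta_{v-1}$ be the eigenvalues of $\mathbf L(\mathbf w)$. For independent coordinates they are the numbers $1-\sum_{i\in A}w_i$, for $A\subseteq\{1,\dots,m\}$, with multiplicities $\prod_{i\in A}(v_i-1)$. Denote these by $\beta_0^\circ\ge\cdots\ge\beta_{v-1}^\circ$.

**THEOREM 1.** *For every positive $\pi$ and every $\mathbf w$, $(\beta_l)$ majorizes $(\beta_l^\circ)$. That is,*

$$\sum_{l<r}\beta_l\ge\sum_{l<r}\beta_l^\circ,\qquad 1\le r\le v,$$

*with equality for $r=v$.*

PROOF. For each $i$, choose a basis for the functions on $\mathscr S_i$ that contains the constant 1. Products of these functions form a basis $e_0,\dots,e_{v-1}$ of $L^2(\pi)$, by positivity. Let $A_l$ be the set of nonconstant factors of $e_l$, and order the basis so that $\beta_l^\circ=\sum_{i\notin A_l}w_i$.

Let $\mathbf\Pi$ be the orthogonal projection onto the span of $e_0,\dots,e_{r-1}$. The trace of a product of two orthogonal projections is at least the dimension of the intersection of their ranges. Hence $\operatorname{tr}(\mathbf{\Pi P}_i)\ge\#\{l<r:i\notin A_l\}$, with equality for $r=v$. Multiply by $w_i$, sum over $i$ and apply Theorem 0(a). □

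This use of traces is familiar from eigenvalue inequalities for sums of Hermitian matrices. The case $r=2$ recovers Fishman's bound $\beta_1\ge1-\min_iw_i$.

**COROLLARY 2.** *For every $k$, independent coordinates minimize $\sum_x\pi(x)\chi_x^2(k)$ among positive targets on $\mathscr S$. In particular, $\max_x\chi^2_x(k)\ge m(1-1/m)^{2k}$.*

PROOF. By reversibility the sum equals $\operatorname{tr}\mathbf L^{2k}-1$. Apply Theorems 1 and 0(b). □

## 3. Convergence in total variation

By Corollary 2, every positive target needs at least $(\frac12-o(1))m\log m$ steps in chi-square distance. Total variation behaves differently.

**THEOREM 3.** *There are an absolute constant $C$ and positive distributions $\pi_m$ on $\{\pm1\}^m$ whose Gibbs samplers $\mathbf L$ satisfy*

$$d\left(\left\lceil \frac{C\,m\log m}{\log\log m}\right\rceil\right)\to0\qquad\text{as }m\to\infty .$$

*Under $\pi_m$, all but $\exp(O(\sqrt{\log m}))$ of the coordinates are jointly independent fair signs.*

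Let $k$ be the number of steps in the theorem. By reversibility and the Cauchy–Schwarz inequality,

$$\frac{\mathbf L^{2k}(x,y)}{\pi_m(y)}=\sum_z\frac{\mathbf L^k(x,z)\mathbf L^k(y,z)}{\pi_m(z)}\ge(1-2d(k))^2\qquad\text{for all }x,y.$$

Convergence in separation distance is therefore equally rapid, up to a factor of two.

A fraction $m^{-o(1)}$ of the coordinates is never selected in $k$ steps. The target compensates by making the selected coordinates negatively correlated with their initial values, by almost exactly the right amount. This cannot hold in expectation, but it holds conditionally on an event of probability $1-o(1)$.

Hereafter $m$ is large and all implied constants are absolute. Let $N$ be the largest power of two with $N^{24}\le\log m$, and put

$$T:=N^4,\qquad n:=\lfloor T/100\rfloor,\qquad \mu_s:=\frac18+\frac{s}{8n},\quad 0\le s\le n .$$

Thus $T^6\le\log m\le2^{24}T^6$.

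## 4. Cancellation for two coordinates

Consider a pair $(x_1,x_2)$. Let $\mathbf Q_i$ be the orthogonal projection onto the span of the characters containing $x_i$. Refreshing $x_i$ at rate $r(t)$ has propagator $\mathbf I-\mathbf Q_i+\exp(-\int r)\,\mathbf Q_i$.

A *move* is a quadruple $M=(i,\lambda,\lambda',\psi)$. Here $i\in\{1,2\}$ is the *active* coordinate and the other coordinate $i'$ is its *partner*. Also $\lambda\in[\frac18,\frac34]$, $\lambda'\in[0,1]$ and $\psi\in\{1,x_{i'}\}$, where $\psi=x_{i'}$ is allowed only if $\lambda'=0$. An *instruction* is a move together with a sign $\xi$.

Define $\delta>0$ and $\varepsilon$ by

$$\delta(T^2+\delta)=\frac1{64},\qquad \varepsilon:=\frac{\delta}{T^2+2\delta}\sim\frac1{64T^4}.$$

Let $\zeta$ be a stationary signal with flip rate $T^2/2$. Under the instruction $(M,\xi)$, the partner is refreshed at rate $\lambda'$ and the active coordinate at rate

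$$\lambda\quad\text{if }\xi\psi=-1,\qquad\qquad \lambda+\delta+\zeta(t)/8\quad\text{if }\xi\psi=1. \tag{1}$$

All these rates lie in $[0,1]$. The purpose of (1) is to produce a factor $1-\varepsilon$ that does not depend on how long the instruction runs.

**LEMMA 4.** *The expected propagator of $(M,\xi)$ over a time $\tau$ is within $e^{-T^2\tau}$ in norm of the doubly stochastic matrix*

$$\mathbf R_{M,\xi}(\tau):=\Big[\mathbf I-\mathbf Q_i+e^{-\lambda\tau}\Big(1-\frac\varepsilon2-\frac{\varepsilon\xi\psi}2\Big)\mathbf Q_i\Big]\big[\mathbf I-\mathbf Q_{i'}+e^{-\lambda'\tau}\mathbf Q_{i'}\big].$$

PROOF. Either the partner is constant or the two coordinates evolve independently. It therefore suffices to treat the second rate in (1). By the Feynman–Kac formula, $\mathrm E\exp(-\int_0^\tau\zeta/8)$ is the upper left entry of

$$\exp\left(-\tau\begin{pmatrix}0&1/8\\1/8&T^2\end{pmatrix}\right).$$

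The inner matrix has eigenvalues $-\delta$ and $T^2+\delta$. The entry has value 1 and derivative 0 at $\tau=0$, so it equals $(1-\varepsilon)e^{\delta\tau}+\varepsilon e^{-(T^2+\delta)\tau}$. Multiply by $e^{-(\lambda+\delta)\tau}$. □

The average of $\mathbf R_{M,\xi}$ over $\xi$ is diagonal. The half-difference is

$$\mathbf\Delta_M(\tau):=\tfrac12(\mathbf R_{M,1}-\mathbf R_{M,-1})=-\frac\varepsilon2e^{-\lambda\tau}\psi\,\mathbf Q_i\big[\mathbf I-\mathbf Q_{i'}+e^{-\lambda'\tau}\mathbf Q_{i'}\big]. \tag{2}$$

Instructions are chosen by a *timer* with state $c\in\{\pm1\}^{N^3+1}$. Its first coordinate is the *marker*. Call $c$ even if its parity is $+1$ and odd otherwise. Fix a character $\varphi\in\{x_1,x_2,x_1x_2\}$ to be cancelled. We assign a menu $\mathscr M_c$ of moves to each $c$. For each $\mu\in\{\mu_0,\dots,\mu_n\}$ we also single out a sequence of moves $M_0(\mu),\dots,M_N(\mu)$, with coefficients $\kappa_0,\dots,\kappa_N$, where $\kappa_0=\kappa_N=0$.

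*Case $\varphi=x_1$.* Let

$$A=(1,\tfrac34,0,x_2),\quad B_\mu=(2,\mu,0,x_1),\quad C_\mu=(2,\tfrac34-2\mu,\tfrac34,1),\quad D_\mu=(2,\mu,0,1).$$

The menu of an even state consists of $A$ and the $C_\mu$. That of an odd state consists of the $B_\mu$ and $D_\mu$. The sequence is

$$A,\ B_\mu,\ C_\mu,\ D_\mu,\ C_\mu,\ \dots,\ D_\mu,\ C_\mu,\ B_\mu,\ A .$$

For $0<k<N$, put $\kappa_k=2$ if $k$ is even and $\kappa_k=-1$ if $k$ is odd.

*Case $\varphi=x_2$.* Interchange the two coordinates.

*Case $\varphi=x_1x_2$.* Every menu consists of $A'=(2,\frac34,0,x_1)$ and the moves $C'_\mu=(2,\frac34-\frac\mu2,\frac\mu2,1)$. The sequence is $A',C'_\mu,\dots,C'_\mu,A'$, and $\kappa_k=\frac12$ for $0<k<N$.

In all cases $\sum\kappa_k=N/2+O(1)$ and $|\mathscr M_c|\le T$. Let $\mathbf G_c(\tau)$ be the uniform average of $\mathbf R_{M,\xi}(\tau)$ over $M\in\mathscr M_c$ and $\xi=\pm1$. It is diagonal. All moves in a given menu assign the same exponential rate to $\varphi$, so

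$$\mathbf G_c(\tau)\varphi=b_ce^{-\rho_c\tau}\varphi . \tag{3}$$

Here $b_c\in[\frac12,1]$ depends only on the parity of $c$. The rate is $\rho_c=0$ if $c$ is odd and $\varphi$ has degree one, and $\rho_c=\frac34$ otherwise.

A *route* is a sequence $(c_0,\dots,c_N)$ of timer states in which $c_0$ is even, the first step flips the marker, and the other steps flip distinct nonmarker coordinates, one each. For a route and times $\tau_0,\dots,\tau_N$, put $S:=\sum_k\kappa_k\tau_k$.

The product $\mathbf\Delta_{M_0(\mu)}(\tau_0)\cdots\mathbf\Delta_{M_N(\mu)}(\tau_N)$ is diagonal, because its multipliers $\psi$ have product 1. When $\varphi=x_1$, its factors carry $\varphi$ through $x_1x_2,x_2,\dots,x_2,x_1x_2,x_1$. When $\varphi=x_1x_2$, they carry it through $x_2,\dots,x_2,x_1x_2$. Reading the rates from (2) gives, in every case,

$$\mathbf\Delta_{M_0(\mu)}(\tau_0)\cdots\mathbf\Delta_{M_N(\mu)}(\tau_N)\,\varphi=\Big(-\frac\varepsilon2\Big)^{N+1}\exp\Big(\mu S-\sum_k\rho_{c_k}\tau_k\Big)\varphi . \tag{4}$$

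Call a trajectory of the timer *regular* for $\varphi$ if it has the following properties.

- (R1) It lasts between $2T$ and $3T$, and it stays at least one unit of time in each state it visits.
- (R2) Each jump flips one coordinate, and no coordinate flips twice.
- (R3) It traverses a route, and its holding times on that route satisfy $|S-T/2|\le TN^{-1/4}$.

A *program* assigns to every timer state $c$ an instruction $(M^c,\xi^c)$ with $M^c\in\mathscr M_c$.

**PROPOSITION 5.** *For each $\varphi$ there is a distribution $\nu_\varphi$ on programs with the following property. For any regular trajectory with holding times $\tau^c$, let*

$$\overline{\mathbf U}:=\mathrm E_{\nu_\varphi}\prod_c\mathbf R_{M^c,\xi^c}(\tau^c),$$

*where the product runs over the visited states in order. Then $\overline{\mathbf U}$ is diagonal and $|\langle\varphi,\overline{\mathbf U}\varphi\rangle|\le T^{-T/2000}$.*

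PROOF. Let $\gamma_s$ be the Lagrange weights for which $\sum_s\gamma_sp(\mu_s)=p(0)$ for all polynomials $p$ of degree at most $n$. Since $\mu_s\le\frac14$,

$$\sum_s|\gamma_s|\le\sum_s\frac{(2n)^n}{s!\,(n-s)!}\le(4e)^n\le e^{0.03T}.$$

The number $b:=\prod_{k=0}^Nb_{c_k}$ is the same for every route. For a route $r=(c_0,\dots,c_N)$, put

$$a_s:=-b\,\gamma_s\,e^{-\mu_sT/2}\Big(-\frac2\varepsilon\Big)^{N+1},\qquad f_{r,s}:=\prod_{k=0}^N|\mathscr M_{c_k}|\;\xi^{c_k}\,\mathbf 1\{M^{c_k}=M_k(\mu_s)\}.$$

Let $\nu_\varphi$ have density $1+\sum_{r,s}a_sf_{r,s}$ with respect to the uniform distribution on programs. Each $f_{r,s}$ has mean zero. There are at most $2^{N^3+1}N^{3N}$ routes, and $\mu_s\ge\frac18$, so

$$\sum_{r,s}|a_sf_{r,s}|\le2^{N^3+1}N^{3N}(2T/\varepsilon)^{N+1}e^{0.03T-T/16}=e^{-0.0325T+o(T)}<1 .$$

Hence $\nu_\varphi$ is a probability distribution.

Under the uniform distribution, instructions at different states are independent. By (R2) no state is visited twice. The constant term of the density therefore contributes $\prod_c\mathbf G_c(\tau^c)$ to $\overline{\mathbf U}$. A term $f_{r,s}$ contributes zero if some state of $r$ is not visited, because the sign at that state averages to zero.

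Suppose every state of $r$ is visited. By (R2), two visited states are adjacent only if they are visited consecutively. Thus $r$ is a segment of the trajectory, read forward or backward. It begins at the even end of the unique marker step, so it is the route in (R3). The contribution of $f_{r,s}$ is obtained from $\prod_c\mathbf G_c(\tau^c)$ by replacing $\mathbf G_{c_k}$ with $\mathbf\Delta_{M_k(\mu_s)}$ for $0\le k\le N$.

It follows that $\overline{\mathbf U}$ is diagonal. By (3) and (4), with $z:=S-T/2$,

$$\langle\varphi,\overline{\mathbf U}\varphi\rangle=\Big(\prod_cb_ce^{-\rho_c\tau^c}\Big)\Big(1-\sum_s\gamma_se^{\mu_sz}\Big).$$

The first factor lies in $[0,1]$. The second is the error at $\mu=0$ in interpolating $\mu\mapsto e^{\mu z}$. Since $|z|\le T^{15/16}$, its absolute value is at most

$$\frac{(|z|/4)^{n+1}e^{|z|/4}}{(n+1)!}\le e^T\big(25e\,T^{-1/16}\big)^{T/100}\le T^{-T/2000}.\qquad\square$$

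## 5. A coordinate selection plan

Proposition 5 averages over programs. To obtain that average, we let each pair read its program from other coordinates, through parities of high degree that are quickly forgotten.

The plan is driven by *control* coordinates. These evolve as independent signals and fall into four groups.

1. Six *mode* coordinates have flip rate $1/T$.
2. The timer's marker has flip rate $1/T$. Its other $N^3$ coordinates have flip rate $N^{-6}$ each, and so $N/T$ in total.
3. For each $j\in\mathscr J:=\{\pm1\}^{T^2}$ and each timer state $c$, there are $8T^2$ coordinates with flip rate $\frac1{16}$. Their parity $\zeta_{jc}$ has flip rate $T^2/2$.
4. There are $T^2$ sets of $8\cdot2^{T^2}$ coordinates with flip rate $\frac1{16}$. Their parities encode the binary digits of a number $u\in[0,1)$. The process $u$ is reversible with spectral gap $2^{T^2}$.

In all there are $e^{O(T^2)}$ control coordinates.

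The *working* coordinates form at most $m$ identical blocks. A block has two halves, each consisting of $g:=T^5$ pairs. For $1\le a\le g$ we choose a map $j_a:\{\pm1\}^{2g}\to\mathscr J$ whose components are parities. We require that, for uniform $y$,

$$\text{any }2T^2\text{ of the }j_a(y)\text{ and any }2T^2\text{ coordinates of }y\text{ are independent and uniform.} \tag{5}$$

To arrange this, regard parities as vectors in $\mathbb F_2^{2g}$. It suffices that any $K:=2T^2(T^2+1)$ of the unit vectors and chosen vectors be linearly independent. Choose the $gT^2$ vectors in turn, avoiding all sums of fewer than $K$ unit vectors or earlier choices. This is possible because $(g(T^2+2))^K<2^{2g}$.

Label the six mode states having exactly one negative coordinate by the six combinations $(H,\varphi)$ of a half and a character. A sojourn in such a state is a *round*. All other mode states are *plain*. Finally, fix a program $\ell_{\varphi j}$ for each $\varphi$ and each $j\in\mathscr J$.

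> **PLAN A.** In each block, at each instant:
>
> - If the mode is plain, every coordinate is free.
> - If the mode is $(H,\varphi)$ and the timer is at $c$:
>   - Freeze the half other than $H$, and call its value $y$ the *key*.
>   - Give pair $a$ of $H$ the instruction $\ell_{\varphi j}(c)$ and the signal $\zeta_{jc}$, where $j=j_a(y)$.
>   - A coordinate with prescribed rate $r$ is free if $u<r$ and frozen otherwise.
> - When a coordinate rings, refresh it if it is free. Otherwise do nothing.

Whether a coordinate is free never depends on its own value. Given the control trajectory, the blocks therefore evolve independently with doubly stochastic propagators.

Divide time into windows of length $40T$. Call a window *good* if it contains a succession of seven plain periods of length at least 2 alternating with six rounds, one of each kind, and the timer is regular in each of these rounds for that round's character.

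**LEMMA 6.** *There is an absolute $p>0$ such that each window is good with conditional probability at least $p$, given the past of the mode and the timer.*

The proof is in the Appendix.

**THEOREM 7.** *There are programs $\ell_{\varphi j}$ and a time $t$ with $T^5\le t=O(\log m/\log\log m)$ such that, under Plan A, the joint distribution of the control and working coordinates at time $t$ is within $o(1)$ of uniform in total variation, uniformly over initial states.*

PROOF. Suppose first that the control coordinates are stationary. Draw the programs $\ell_{\varphi j}$ independently from the distributions $\nu_\varphi$.

*One pair.* Condition on the trajectories of the mode and timer, and consider a round in which the timer is regular. Let $\mathbf U_j$ be the propagator over this round of a pair with index $j$, given the programs and the whole control trajectory. Put $\mathbf V:=|\mathscr J|^{-1}\sum_j\mathbf U_j$. Let $\mathbf U_j'$ be the propagator obtained by using each prescribed rate $r$ in place of $\mathbf 1\{u<r\}$.

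For any rate function $r(\cdot)$ independent of $u$, the spectral gap of $u$ gives

$$\mathrm E\Big|\int_0^\tau\big(\mathbf 1\{u(s)<r(s)\}-r(s)\big)\,ds\Big|\le\tau2^{-T^2}+\big(2\tau2^{-T^2}\big)^{1/2}.$$

On a holding interval of the timer, the two propagators differ in norm by at most the sum of three such absolute integrals. One belongs to the partner, and two to the active coordinate, one for each value of the partner. There are at most $3T$ holding intervals. Hence $\mathrm E\|\mathbf U_j-\mathbf U_j'\|=O(T^22^{-T^2/2})$.

The $\mathbf U_j'$ are independent and identically distributed, with Hilbert–Schmidt norm at most 2. Different holding intervals use independent signals. By Lemma 4 and (R1), the common mean is therefore within $3Te^{-T^2}$ of the matrix $\overline{\mathbf U}$ of Proposition 5. Altogether,

$$\mathrm E\|\mathbf V-\overline{\mathbf U}\|\le O(T^22^{-T^2/2})+2|\mathscr J|^{-1/2}+3Te^{-T^2}\le e^{-T^2/4}.$$

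So, except with probability at most $e^{-T^2/8}$,

$$\|\mathbf V-\overline{\mathbf U}\|\le e^{-T^2/8}. \tag{6}$$

*One block.* Let $\mathbf U$ be the propagator of a block over the round. It leaves the key $y$ fixed and acts on the other half as $\bigotimes_a\mathbf U_{j_a(y)}$. A matrix entry of $\mathbf U$ between two characters of degree at most $T^2$ involves at most $2T^2$ pairs and at most $2T^2$ key coordinates. Every other pair contributes a factor 1. By (5), the entry equals the corresponding entry of $\mathbf V^{\otimes g}\otimes\mathbf I$.

Let $\mathbf B$ be the propagator for one unit of plain time. It multiplies a character of degree $k$ by $e^{-k}$. Truncating $\mathbf B$ at degree $T^2$ and using (6), we obtain

$$\big\|\mathbf{BUB}-\mathbf B(\overline{\mathbf U}^{\otimes g}\otimes\mathbf I)\mathbf B\big\|\le4e^{-T^2}+ge^{-T^2/8}. \tag{7}$$

Now take a good window whose six rounds satisfy (6), and make the replacement (7) in each round. The propagator of the six rounds and seven plain periods becomes a product of diagonal contractions.

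Every nonconstant character of the block restricts, on some pair in some half $H$, to some $\varphi\in\{x_1,x_2,x_1x_2\}$. By Proposition 5, round $(H,\varphi)$ multiplies it by a number of modulus at most $T^{-T/2000}$. The rest of the window has a doubly stochastic propagator. On functions of mean zero, the true propagator of the window thus has norm at most

$$T^{-T/2000}+6\big(4e^{-T^2}+ge^{-T^2/8}\big)\le T^{-T/3000}. \tag{8}$$

*All blocks.* Put $q:=\lceil4500\log m/(T\log T)\rceil$ and run $\lceil2q/p\rceil$ windows. Their total length is $t_1=O(\log m/\log\log m)$. By Lemma 6, at least $q$ windows are good with probability $1-o(1)$. Since $t_1=O(T^6)$, a union bound shows that (6) holds in all their regular rounds with probability $1-o(1)$. By averaging, we can fix the programs so that both events still have probability $1-o(1)$.

Fix a control trajectory in both events. A block has $2^{4g}\le m$ states. By (8), its chi-square distance from uniform at time $t_1$ is at most $mT^{-2qT/3000}\le m^{-2}$, whatever its initial state. By independence, the distance for all blocks together is at most $(1+m^{-2})^m-1=o(1)$. The control coordinates are uniform at time $t_1$, so the assertion holds for stationary control.

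For an arbitrary initial state, first wait a time $T^5$. The control coordinates are then within $e^{O(T^2)}\exp(-2N^{-6}T^5)=o(1)$ of stationarity. The preceding bound holds for every state of the working coordinates, so $t:=T^5+t_1$ suffices. □

## 6. Building the plan into the target

It remains to make an ordinary Gibbs sampler follow Plan A. Write $\sigma$ for the control coordinates and $x$ for the working coordinates. Divide the frozen working coordinates into three layers: key coordinates, frozen partners and frozen active coordinates. Let $h_a(\sigma,x)$ be the parity of layer $a$, taken over all blocks, and put $h=(h_1,h_2,h_3)$.

The first layer is determined by $\sigma$, and the second by $\sigma$ and the keys. The third is determined by these and the values of the frozen partners, since $\psi=x_{i'}$ forces $\lambda'=0$. Flipping a coordinate in layer $a$ therefore leaves that layer the same set and changes $h_a$. Flipping a free coordinate changes no layer. Hence

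$$\text{a working coordinate is free if and only if flipping it leaves }h\text{ unchanged.} \tag{9}$$

The flip rate of control coordinate $i$ has the form $2^{-k_i-4}$ for an integer $k_i\ge0$. Only the mode and timer have $k_i>0$, and $\sum k_i=O(N^3\log N)$.

Let $W:=\lceil e^{T^3}\rceil$. We add disjoint sets of $W^{11}$ new coordinates each, called *pads*:

$$Y_{s,a}\quad(s=\pm1,\ a=1,2,3),\qquad\qquad Y_{i,s,a}\quad(s=\pm1,\ 1\le a\le k_i).$$

Use as many blocks as fit into a total of $m$ coordinates, and add the fewer than $4g$ leftover coordinates to one pad. The control and pad coordinates number at most $W^{13}=\exp(O(\sqrt{\log m}))$.

Let $s(\sigma)$ be the parity of $\sigma$, and impose the constraints

$$\operatorname{parity}(Y_{s(\sigma),a})=h_a(\sigma,x)\quad(a=1,2,3),\qquad \operatorname{parity}(Y_{i,\sigma_i,a})=1\quad(\text{all }i,\ a\le k_i). \tag{10}$$

The pads appearing in (10) are *in force*, and the others are *idle*. Let $\Omega$ be the set of states satisfying (10). Every $(\sigma,x)$ has the same number of extensions to $\Omega$.

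The Gibbs sampler for the uniform distribution on $\Omega$ refreshes a selected coordinate exactly when flipping it would keep the state in $\Omega$. By (9), the working coordinates follow Plan A. Idle pads are free, and pads in force are frozen. When control coordinate $i$ rings, it *inspects* the $k_i+3$ idle pads that a flip would bring into force. If all have the required parities, it flips with probability $\frac12$. If the inspections were independent fair trials, its flip rate would be $2^{-k_i-4}$, as Plan A requires. Large pads make this true with high probability.

**PROPOSITION 8.** *Let $t$ be as in Theorem 7. Uniformly over initial states in $\Omega$, the continuous-time Gibbs sampler for the uniform distribution on $\Omega$ is within $o(1)$ of that distribution in total variation at time $t$.*

The proof is in the Appendix.

PROOF OF THEOREM 3. Let $V(z)$ be the number of constraints (10) violated by the state $z$. For $\eta>0$, let

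$$\pi^\eta(z)\propto\eta^{V(z)} .$$

This distribution is positive. Each constraint involves its own pad, so $(\sigma,x)$ is exactly uniform under $\pi^\eta$. As $\eta\to0$, $\pi^\eta$ tends to the uniform distribution on $\Omega$. Its Gibbs matrix tends to the matrix $\mathbf L_0$ that gives the selected coordinate the value with smaller $V$, breaking ties by a fair coin.

Under $\mathbf L_0$, $V$ never increases. While $V>0$, each step selects a coordinate of a violated pad with probability at least $W^{11}/m$, and this lowers $V$. Since $V\le W$, the expected time to reach $\Omega$ is at most $mW^{-10}$. From any state, the chain is therefore in $\Omega$ after $m$ steps with probability $1-o(1)$.

On $\Omega$ we have $\mathbf L_0=(\mathbf I+\mathbf K)/2$, where $\mathbf K$ is symmetric and stochastic. Put $k:=\lceil mt/2\rceil$. The matrix $e^{k(\mathbf K-\mathbf I)}$ is the continuous-time propagator at time $2k/m\ge t$. By Proposition 8, its rows are within $o(1)$ of uniform, and so are those of $e^{k(\mathbf K-\mathbf I)}\mathbf K^k$.

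This last matrix is the mean of $\mathbf K^Z$ for $Z\sim k+\mathrm{Poisson}(k)$, whereas $\mathbf L_0^{4k}$ is the mean for $Z\sim\mathrm{Binomial}(4k,\frac12)$. By Theorem 0(c), the rows of $\mathbf L_0^{4k}$ on $\Omega$ are also within $o(1)$ of uniform.

Thus every row of $\mathbf L_0^{m+4k}$ is within $o(1)$ of the uniform distribution on $\Omega$. For fixed $m$, the distance $d(m+4k)$ for $\pi^\eta$ converges, as $\eta\to0$, to the largest of these row distances. Take $\pi_m:=\pi^\eta$ with $\eta=\eta(m)$ sufficiently small. Since $m+4k=O(m\log m/\log\log m)$ and $d$ is nonincreasing, the theorem follows. □

The theorem is asymptotic, and the constant obtained is very large. Two questions remain open here. First, we do not know whether $m\log m/\log\log m$ is the least possible order; for total variation, Theorem 1 yields only the lower bound of order $m$ that follows from $\beta_1\ge1-1/m$. Second, our target has interactions of high order, and we do not know whether pairwise interactions can produce the same effect.

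## APPENDIX

PROOF OF LEMMA 6. With time measured in units of $T$, the mode is a fixed random walk on $\{\pm1\}^6$. Consider the event that it reaches the all-ones state within time $T$, and then alternates seven stays there, of lengths in $[T,2T]$, with stays at the six neighbors in turn, of lengths in $[2T,3T]$. This takes at most $33T$ and has probability bounded below by an absolute constant.

Condition on such a mode trajectory and on the past of the timer at the start of one of the rounds. With probability at least $e^{-3}/4$, the marker flips exactly once in the round, between $T/4$ and $T/2$ after its start. Condition on the time of that flip. The other timer flips form a Poisson process of rate $N/T$, with independent uniform choices among $N^3$ coordinates.

The marker flip leaves an even state with probability $\frac12+o(1)$. Each of the following has probability $o(1)$.

- Some coordinate flips twice. This has probability $O(N^2/N^3)$.
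- Some holding interval is shorter than 1. This has probability $O(N^2/T)$.
- Fewer than $N$ flips follow the marker flip within the round. The expected number is at least $3N/2$.
- $|S-T/2|>TN^{-1/4}$. The successive waiting times after the marker flip are independent exponentials of mean $T/N$. Hence $S$ has mean $T/2+O(T/N)$ and variance $O(T^2/N)$, and Chebyshev's inequality applies.

Each round is therefore regular with conditional probability at least $e^{-3}/9$. Multiply over the six rounds. □

PROOF OF PROPOSITION 8. Attach an independent fair sign to each ring, to be written to the coordinate if it is refreshed. The control rings divide $[0,t]$ into intervals. Let $\mathscr E$ be the event that, for every pad and every two of these intervals, some coordinate of the pad rings in both.

The time $t$, the number of control coordinates and the number of pads are all at most $W$. With probability $1-o(1)$, there are thus at most $W^3$ intervals and none is shorter than $W^{-5}$. A pad coordinate then rings in two given intervals with probability at least $W^{-10}/4$. Consequently,

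$$\operatorname{pr}(\mathscr E^c)\le o(1)+W^7e^{-W/4}=o(1).$$

Condition on ring times in $\mathscr E$. A *history* lists the signs attached to control and working rings, and records for every inspection of a pad whether the parity was the required one. A history determines the trajectory of $(\sigma,x)$, the intervals on which each pad is idle, and the value of every inspected parity. Call it *complete* if every pad coordinate rings at least once while its pad is idle.

In the *ideal* process, all entries of the history are independent fair trials. After averaging over all ring times, the ideal process is exactly Plan A.

Fix a complete history, and let the pads evolve according to the idle intervals it specifies. Each inspected parity and each final pad value is then a known sign times a product of signs attached to pad rings. By induction over the rings, the Gibbs sampler realizes this history exactly when the control and working signs and these inspected parities take the specified values.

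Call an inspection *terminal* if the pad is in force from then until time $t$. Consider a nonterminal inspection. The pad is idle on the interval just before it and on a first later interval. By $\mathscr E$, some coordinate of the pad rings in both. The last sign written to that coordinate in the earlier interval enters this inspection. It is overwritten before any further inspection of the pad and before time $t$. It therefore enters no other inspection and no final value.

It follows that the nonterminal inspected parities are independent fair signs, independent of the final pad values. By completeness, the final pad values are themselves independent fair signs.

Each pad in force at time $t$ was once idle, so it has exactly one terminal inspection. That inspection reads the pad's final parity. Since $h$ is constant between control flips, and every control flip releases the three pads $Y_{s(\sigma),a}$, the parities specified at terminal inspections are exactly those demanded by (10) at time $t$.

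Hence a complete history has the same probability under the Gibbs sampler as under the ideal process. Given such a history, the final pad values are uniform subject to (10). The distance in the proposition is therefore at most

$$\operatorname{pr}(\mathscr E^c)+\operatorname{pr}(\text{the ideal history is incomplete})+\text{the distance in Theorem 7}.$$

It remains to bound the middle term. In the ideal process, whether a pad is idle is determined by a signal with flip rate at least $N^{-6}$, independent of the pad rings. Its total idle time has mean $t/2+O(N^6)$ and variance $O(tN^6)$. There are $O(N^3\log N)$ pads, and $t\ge N^{20}$. By Chebyshev's inequality, all pads are idle for at least $t/4$ with probability $1-o(1)$. Given this, the history is incomplete with probability at most $W^{13}e^{-t/4}=o(1)$. □
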